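# The Price of Cycles: An Unconditional Time–Space Lower Bound for Viterbi Decoding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a decoder with little memory be slower than the Viterbi algorithm? SIEVE (Ciaperoni et al., SIGMOD 2022) decodes $T$ observations of a $K$-state hidden Markov model (HMM) in $O(K)$ space, but its variant for cyclic graphs is slower by a factor of $\log T$. We prove that large strongly connected components force a slowdown on long sequences.

We study HMM graphs with a self-loop at every state. The decoder has random access to a read-only table of emission scores and prints an exact optimal path on a write-only output. For every such graph, with suitable transition probabilities, any decoder with $s\ge\max\{K,\log T\}$ bits of memory needs worst-case time
$$\Omega\big(KT+\kappa T\min\{\kappa,\ \log T/\log s\}\big),$$
where $\kappa$ is the size of the largest strongly connected component. The bound covers randomized decoders and uses no complexity assumption.

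For bounded in-degree, the bound is tight from $(K+\log T)^{1+\varepsilon}$ words upward, and already with $O(K)$ words when $T$ is large enough. On these graphs, arbitrarily long sequences can be decoded in $O(K)$ words with constant overhead if and only if $\kappa=O(\sqrt K)$. When scores are attached to arcs, we obtain matching bounds in the same memory ranges for graphs of every density.

**KEYWORDS:** Viterbi decoding, time–space trade-offs, lower bounds

## 1 INTRODUCTION

The Viterbi algorithm [17] computes the score of the best state sequence in one pass, keeping one number per state. Reporting the sequence itself takes more: one either stores back-pointers, whose number grows with $T$, or recomputes them.

Ciaperoni, Gionis, Katsamanis and Karras [5] asked whether the dependence of memory on $T$ can be removed at no cost in time. Their algorithm, SIEVE, keeps the $O(K^2T)$ time bound on acyclic HMMs. For arbitrary graphs they give SIEVE-Middlepath, which pays a factor of $\log T$. In their experiments cycles had little effect, so one may suspect that this factor is only an artifact of divide-and-conquer.

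In this paper, we show that cycles have an inherent price. We assume that every state has a self-loop, as emitting states in speech models usually do. Scores are read from a table, and the exact path is printed irrevocably, as in SIEVE. The decoder is otherwise unrestricted: it may read in any order, print in any order, toss coins, and encode anything in its memory.

Table 1 shows the outcome for long sequences. One back edge is enough to make a left-to-right model $K$ times more expensive to decode.

| HMM graph (with self-loops) | Unlimited memory | $O(K)$ words |
|---|---|---|
| Left-to-right chain | $\Theta(KT)$ | $\Theta(KT)$ |
| Chain closed into a ring | $\Theta(KT)$ | $\Theta(K^2T)$ |
| Any graph of bounded in-degree | $\Theta(KT)$ | $\Theta((K+\kappa^2)T)$ |
| Complete graph, scores on arcs | $\Theta(K^2T)$ | $\Theta(K^3T)$ |

**Table 1: Optimal worst-case time as $T\to\infty$. The last column is unchanged if $T^{o(1)}$ words are allowed.**

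Our main contribution is the lower bound (Theorem 1). To our knowledge, it is the first proof that printing a Viterbi path costs asymptotically more than computing its score, for arbitrary algorithms with random access and small memory. The matching decoders (Theorem 2) are short adaptations of known ideas.

## 2 BACKGROUND AND RELATED WORK

### 2.1 HMM Decoding

Let $G=(V,E)$ be an HMM graph with $K\ge2$ states. We call $G$ *looped* if every state has a self-loop. A *component* is a strongly connected component. A *node* is a pair $(t,x)$ of a time and a state, and the nodes of one time form a *column*. Logarithms are binary.

In negative log-probabilities, a path $x_1,\dots,x_T$ along edges of $G$ has cost
$$\sum_{t=1}^{T}c_t(x_t)+\sum_{t=2}^{T}a_t(x_{t-1},x_t),$$
where $c_1$ includes the initial distribution. Costs are integers that fit in a word of $\Theta(\log KT)$ bits.

**Problem 1 (decoding).** *Given $G$ and the costs, print a path of minimum cost.*

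We distinguish two versions.

- In the *state-scored* version, which is the usual HMM, $a_t=a$ belongs to the model and the input is the table of the $c_t(x)$.
- In the *arc-scored* version, the $a_t(x,y)$ are input as well. This covers HMMs that emit on transitions and linear-chain conditional random fields.

For $X\subseteq V$, let $e(X)$ be the number of edges inside $X$, loops included. Put $m(X)=|X|$ in the state-scored version and $m(X)=e(X)$ in the arc-scored version.

The Viterbi recursion computes each column of optimal costs from the previous one in $O(|E|)$ time. With a fixed tie-breaking rule, it gives each reachable node a *parent* in the previous column.

### 2.2 Decoders with Limited Memory

A decoder has read-only input and $s$ bits of working memory. It prints the pairs $(t,x_t)$ in any order, and can neither read nor retract them. A *probe* reads one input cost and takes at least one time unit. A randomized decoder must succeed with probability at least $2/3$ on every input.

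The lower bound counts only probes, and holds for branching programs [4]. After $j$ probes, such a program is in one of $2^s$ memory states. This state and $j$ determine, in an arbitrary way, what it prints and which cell it probes next. Together with the value read, they also determine the next state. A randomized decoder is a distribution over such programs, obtained by fixing its coins.

The upper bounds are for a word RAM. We assume that the read-only description of $G$ lists the in-edges of each state, with those from its own component first.

### 2.3 Earlier Bounds

Recomputation by halving goes back to Hirschberg [9]. Munro and Ramirez [10] applied it to level graphs, with logarithmic overhead in general and constant overhead when the edges respect an order on the states. Checkpointing [3, 7] trades an $L$-fold slowdown for roughly $KT^{1/L}$ space. On-line Viterbi [15] frees memory when survivor paths merge, which need not happen in the worst case. FLASH Viterbi [18] builds on SIEVE-Middlepath to improve its practical performance.

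The known lower bounds address different questions. Backurs and Tzamos [1] give conditional bounds that apply already to computing the score. Nye [13] gives a space bound linear in the width for single-pass traceback. The results on reversing a computation [8] or a linked list [2] concern algorithms that store snapshots or pointers. They do not apply to a decoder that can jump to any column and compress what it reads.

Our proof borrows four ideas:

- Guessing an intermediate memory state comes from Borodin and Cook [4].
- Lemma 5 is a direct-product argument in the manner of Nisan, Rudich and Saks [12] and Drucker [6].
- Charging disjoint sets of probes to the nodes of a tree follows Pătraşcu and Demaine [14].
- Reversing a move by rotating tokens around a cycle is known from multi-agent path finding [11].

## 3 THE TRADE-OFF

In both theorems, $C$ ranges over the components of $G$.

**Theorem 1.** *Let $G$ be looped, $T\ge2$, and $s\ge\max\{K,\log T\}$. In either version of Problem 1, every randomized decoder with $s$ bits of memory makes*
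$$\Omega\Big(m(V)\,T+T\max_C\ m(C)\min\Big\{|C|,\frac{\log T}{\log s}\Big\}\Big)$$
*probes in the worst case, with an absolute constant. In the state-scored version this holds with transition cost $0$ on loops and a suitable common cost on all other edges.*

**Theorem 2.** *Let $G$ be looped. Both versions have deterministic decoders with the following bounds:*

*(a) $O(K)$ words and time $O\big(|E|T+T\max_C e(C)\,|C|\big)$;*

*(b) for fixed $\varepsilon>0$ and any $S\ge(K+\log T)^{1+\varepsilon}$, $O(S)$ words and time*
$$O\Big(|E|T+T\max_C\ e(C)\min\Big\{|C|,\frac{\log T}{\log S}\Big\}\Big).$$

**Corollary 1.** *Let $G$ be looped, and suppose that scores are on arcs or that in-degrees are bounded. Then bound (b) is optimal for $O(S)$ words. For each $G$ and all sufficiently large $T$, bound (a) is optimal among decoders with $T^{o(1)}$ memory.*

*Proof.* In both cases $m(X)=\Theta(e(X))$. In (b), $O(S)$ words hold $s=O(S\log KT)$ bits, so $\log s=O(\log S)$. In (a), eventually $\log T/\log s\ge K$. Apply Theorem 1. □

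This gives Table 1 and the threshold $\kappa=O(\sqrt K)$. For another instance, take the ring with $K=\lceil\log T\rceil$, whose input has size $N=KT$. With polylogarithmic memory, the optimal score takes $\Theta(N)$ time, whereas the optimal path takes $\Theta(N\log N/\log\log N)$.

The rest of this section proves Theorem 2.

### 3.1 Acyclic Case

We first locate the moves between components. If the only cycles are self-loops, this solves the whole problem. The argument is that of [9, 10].

**Lemma 1.** *In $O(|E|T)$ time and $O(K)$ words, one can find $O(K)$ nodes of an optimal path, called anchors, with the following properties. They include both ends of the path, and consecutive anchors lie in the same component or in adjacent columns.*

*Proof.* Number the components topologically [16]. One Viterbi pass, in which each state carries the start of its best path, yields the two end anchors. Call a pair of consecutive anchors *unresolved* if it violates the required condition.

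We proceed in rounds. For each unresolved pair $(t,x),(t',x')$, run the recursion from $(t,x)$ on the components numbered from that of $x$ to that of $x'$. Each state carries the middle node of its best path, and the one carried by $(t',x')$ becomes an anchor. Then delete every anchor whose two neighbours lie in its own component. At most $2K$ anchors remain, and they still lie on a common optimal path.

In round $j=0,1,\dots$, an unresolved pair spans at most $\lceil T/2^j\rceil$ steps. The component ranges of these pairs have at least two members and overlap only at their ends. Hence each component lies in at most two of them, and the round costs $O(|E|\lceil T/2^j\rceil)$. Summing over at most $\lceil\log T\rceil$ rounds gives the claim. □

### 3.2 General Case

It remains to join two anchors $(t_0,x)$ and $(t_1,y)$ in one component $C$. Every path between them stays in $C$. Let $\ell=t_1-t_0$. Algorithm 1 uses the merging of survivors, as in [15], but stores no back-pointers.

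```
Algorithm 1  LookAhead
1: D ← column t0, with cost 0 at x and ∞ elsewhere
2: for t = t0, ..., t1 − 1 do
3:     advance D to column t+1; mark each child of (t,x) with its own name
4:     D' ← D;  t' ← t+1
5:     while t' < t1 and column t' has two different marks do
6:         advance D' and t' by one column; nodes inherit their parents' marks
7:     x ← the mark of y if t' = t1, otherwise the only remaining mark
8:     print (t+1, x)
```

**Lemma 2.** *Algorithm 1 prints an optimal path between the anchors in $O(e(C)\,|C|\,\ell)$ time and $O(|C|)$ words.*

*Proof.* The parents form a tree rooted at the first anchor. Let $P$ be the tree path to $(t_1,y)$. In iteration $t$, the node of $P$ in column $t'$ is marked with the state of $P$ at time $t+1$. So Line 7 follows $P$.

Charge each execution of Line 6 to a node of column $t'$ that has a different mark. The tree path to that node last meets $P$ in column $t$, so the node determines both $t$ and $t'$. Thus Line 6 runs at most $|C|\ell$ times, at cost $O(e(C))$ each. □

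*Proof of Theorem 2.* Part (a) follows from Lemmas 1 and 2, since the lengths $\ell$ sum to at most $T$.

For (b), let $d=\lceil S^{\varepsilon/(1+\varepsilon)}\rceil$. Cut a segment into at most $d$ nearly equal pieces. In one pass, record for each state at the end of each piece its ancestor at the start of that piece. Tracing back gives an anchor at every cut. Discard the records and recurse on the pieces.

This takes $O(d(K+\log T))=O(S)$ words, including the stack. It has $O(1+\log T/\log S)$ levels, each of cost $O(e(C)\ell)$. In each component, use the faster of this method and Algorithm 1. □

## 4 PROOF OF THE LOWER BOUND

We build inputs in which time is divided into nested blocks, and the path can bypass any block. Whether it should do so depends on an exact sum over the block, so the decoder must read much of a block before printing any part of it. That reading also reveals which sub-blocks to bypass, but there are too many to remember. The decoder must therefore read again at every level of nesting.

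| Symbol | Meaning |
|---|---|
| $L$ | number of levels that can be bypassed |
| $B$ | number of children of a block |
| $n=B^{L+1}$; $n_u$ | number of leaves; number of leaves below $u$ |
| $M$ | number of cells in a leaf |
| $\theta_u$; $\eta_u$ | threshold; slack of block $u$ |
| $p=1/(8L)$ | probability that a block is bypassed |

**Table 2: Notation for the lower bound.**

### 4.1 The Bypass Problem

Let $L\ge1$ and let $B$ be a multiple of $8L$. Take a complete $B$-ary tree with leaves at height $0$ and root at height $L+1$. Its vertices are called *blocks*.

Each leaf $i$ owns $M$ input cells. All of them are zero except one, the *needle*, which holds a value $z_i>0$. Each block $u$ of height $1,\dots,L$ owns one cell, which holds a *threshold* $\theta_u$. Define
$$\mathrm{val}(i)=z_i,\qquad \sigma_u=\sum_{w\text{ child of }u}\mathrm{val}(w),\qquad \mathrm{val}(u)=\max\{\theta_u,\sigma_u\}.$$
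The *slack* $\eta_u=\theta_u-\sigma_u$ is promised to be nonzero, and $u$ is *bypassed* if $\eta_u>0$. Leaves and the root are never bypassed.

**Problem 2 (bypass).** *For each leaf, print its label: the height of its highest bypassed ancestor, or $0$ if there is none.*

Put $R_h=B^{L+1-h}$. We draw the following variables independently and uniformly:

- the position of each needle, among the $M$ cells of its leaf;
- each $z_i$, from $\{1,\dots,R_0\}$;
- each $\eta_u$ at height $h$, from $\{j-\tfrac12: j\in\mathbb Z,\ -(1-p)R_h<j\le pR_h\}$.

The thresholds $\theta_u=\sigma_u+\eta_u$ are then set from the bottom up. Blocks of heights $1,\dots,L$ are thus bypassed independently with probability $p$. The range of the slacks shrinks with height, so the thresholds of the children are too noisy to reveal the decision at their parent.

Each $\sigma_u$ is the sum of the needle values and positive slacks below $u$. It is therefore a multiple of $\frac12$ in $[0,2n^2]$. Let $X_u$ be the contents of all cells in the subtree of $u$, including $\theta_u$.

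**Theorem 3.** *Suppose that*
$$B\ge32L\big(s+\log(Mn^5)+13\big).\tag{1}$$
*Then a deterministic program with $s$ bits of memory that solves Problem 2 with probability at least $2/3$ on this distribution makes at least $MnL/96$ probes on some input in its support.*

### 4.2 One Block

Fix a block $u$ of height $h\in\{1,\dots,L\}$.

**Definition 1 (Game of a block).** *A deterministic player makes at most $q=\lfloor Mn_u/24\rfloor$ probes to $X_u$, and then either abstains or guesses whether $u$ is bypassed. The payoff is $1$ for abstaining, $1+p/2$ for a right guess, and $0$ for a wrong guess.*

Call a leaf below $u$ *exposed* if no block strictly between it and $u$ is bypassed.

**Lemma 3.** *With probability at least $1-12/B$, at least half of the leaves below $u$ are exposed and have a needle that the player does not probe.*

*Proof.* The fraction of unexposed leaves is an average of $B$ independent variables in $[0,1]$, one for each child. Each has mean, and hence variance, at most $Lp=1/8$. By Chebyshev's inequality, the fraction exceeds $1/4$ with probability at most $8/B$.

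Now fix all needle values and slacks, which fixes the thresholds. We may assume that no cell is probed twice. Let $k=\lceil n_u/4\rceil$. The set of probe numbers at which the first $k$ needles are hit determines the run up to the $k$-th hit. It therefore determines the positions of $k$ needles. So at least $k$ needles are hit with probability at most
$$\binom qkM^{-k}\le\Big(\frac{\mathrm e q}{kM}\Big)^k\le2^{-k}\le\frac4B.$$
Outside these two events, at least half of the leaves have both properties. □

**Lemma 4.** *Every player has expected payoff at most $1+3/B$.*

*Proof.* Let $\alpha$ and $\beta$ be the probabilities of a right and a wrong guess. The expected payoff is $1+p\alpha/2-\beta$, so it suffices to show that $\beta\ge p\alpha/2-3/B$.

Draw independently $X=X_u$, a uniform leaf $i$ below $u$, and a fresh copy $\eta'$ of $\eta_u$. All triples $(X,i,\eta')$ are equally likely. Put $\delta=\eta_u-\eta'$, an integer with $|\delta|<R_h$. Call the triple *regular* if:

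1. the leaf $i$ is exposed; and
2. $z_i+\delta$ is a possible needle value, and $\eta_w-\delta$ is a possible negative slack for each block $w$ strictly between $i$ and $u$.

For a regular triple, obtain $X'$ from $X$ by adding $\delta$ to the needle of $i$ and changing no other cell. Going up from $i$, each intermediate block remains unbypassed, so its value rises by $\delta$ and its slack falls by $\delta$. The slack of $u$ becomes $\eta'$. Hence $(X,i,\eta')\mapsto(X',i,\eta_u)$ is an involution on the regular triples, and it preserves probability.

Let $F$ be the event that all of the following hold:

- the player guesses right on $X$;
- the leaf $i$ is exposed and its needle is not probed;
- $\eta'$ and $\eta_u$ have opposite signs.

Given $X$ and $i$, the last condition has probability at least $p$. By Lemma 3,
$$\Pr[F]\ge\frac p2\Big(\alpha-\frac{12}B\Big).$$
For a regular triple in $F$, the player sees the same answers on $X'$ as on $X$, and so guesses wrong on $X'$. By the involution, $\beta\ge\Pr[F\text{ and regular}]$.

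Finally, $\delta$ is independent of the variables below $u$. A shift by $\delta$ moves at most $|\delta|$ members of a range of consecutive values out of that range. So the probability that condition 1 holds and condition 2 fails is at most $\sum_{j<h}R_h/R_j\le2/B$. Therefore
$$\beta\ge\frac{p\alpha}2-\frac{6p}B-\frac2B\ge\frac{p\alpha}2-\frac3B.\qquad\square$$

### 4.3 Many Blocks

**Lemma 5.** *Let a deterministic player interleave the games of $B$ sibling blocks in any way, and let $X_u$ be revealed in full when the game of $u$ ends. The expected product of the payoffs is at most $\mathrm e^3$.*

*Proof.* Given what the player has seen, the $X_u$ remain independent, and each is conditioned only on its own revealed cells. If the game of $u$ has ended, let $W_u$ be its payoff. Otherwise, let $W_u$ be the best conditional expected payoff attainable by continuing that game alone with its remaining probes.

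A move in the game of $u$ changes only $W_u$. By maximality, it does not increase $W_u$ in conditional expectation. So $\prod_uW_u$ is a nonnegative supermartingale over boundedly many moves. By Lemma 4, it starts at no more than $(1+3/B)^B\le\mathrm e^3$. □

*Proof of Theorem 3.* Suppose that the program makes at most $N<MnL/96$ probes on every input in the support. Make it halt after $N$ probes on all other inputs too.

**Charging probes.** Let $\tau_u$ be the number of probes made before the first label below $u$ is printed. In a correct run, $\tau$ is defined for all blocks and does not decrease from parent to child.

For a block $u$ of height $1,\dots,L$ with parent $v$, charge to $u$ the probes to $X_u$ whose numbers lie in $(\tau_v,\tau_u]$. No probe is charged twice, since unrelated blocks have disjoint cells and nested blocks have disjoint intervals.

Call $u$ *cheap* if it is charged at most $Mn_u/24$ probes. Call a block $v$ of height $2,\dots,L+1$ *open* if neither it nor any ancestor is bypassed. Let $Z_v$ be the event that the output is correct, $v$ is open, and at least $B/2$ children of $v$ are cheap.

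**The events $Z_v$ are unlikely.** Let $v$ have height $h+1$. Fix all independent variables outside the subtrees of its children. Every cell outside those subtrees is now a function of $\sigma_v$.

An *advice* consists of a number $j\le N$, a memory state, and a candidate value of $\sigma_v$. There are at most $2Mn^2\cdot2^s\cdot5n^2$ choices. Each fixed advice defines the following player for the games of the children of $v$.

- It runs the program from the advised probe count and memory state.
- It answers probes outside the children's subtrees using the advised $\sigma_v$.
- When the program first prints a label below a child $u$ whose game is still running, it guesses "bypassed" if that label is $h$, and "not bypassed" otherwise.
- If the program is about to exceed the probe budget of $u$ before that, or halts, it abstains on $u$.

Suppose that $Z_v$ occurs. Take the advice formed by $\tau_v$, the actual memory state after $\tau_v$ probes, and the actual $\sigma_v$. Its player reproduces the real run. Since $v$ is open, a leaf below a child $u$ has label $h$ exactly when $u$ is bypassed. So this player guesses right on every cheap child and abstains on the others. Its product of payoffs is at least
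$$(1+p/2)^{B/2}\ge2^{pB/4}=2^{B/(32L)}.$$

For a fixed advice, Lemma 5 and Markov's inequality bound the probability of such a product by $\mathrm e^3\,2^{-B/(32L)}$. Sum over all choices of advice and over the at most $n$ blocks $v$. By (1),
$$\Pr[\text{some }Z_v\text{ occurs}]\le10\,\mathrm e^3Mn^5\,2^{\,s-B/(32L)}<\frac1{32}.$$

**Summing the levels.** The sum of $n_v$ over all blocks of heights $2,\dots,L+1$ is $Ln$. Each such block fails to be open with probability at most $Lp=1/8$. By Markov's inequality, the open blocks contribute at least $Ln/2$ with probability at least $3/4$.

Since $\frac23-\frac14-\frac1{32}>0$, there is an input on which this happens, the output is correct, and no $Z_v$ occurs. On this input, more than half of the children of each open block are not cheap. Hence
$$N\ge\sum_{v\text{ open}}\frac{Mn_v}{48}\ge\frac{MnL}{96},$$
a contradiction. □

### 4.4 Embedding in a Component

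Let $C$ be a component of a looped graph, with $k=|C|\ge8$. In this subsection, *connected* refers to the underlying undirected graph.

**Lemma 6.** *There is a connected set $U\subseteq C$ with $|U|\le3k/4$ and $m(U)\ge m(C)/64$.*

*Proof.* Cut an Euler tour of a spanning tree of $C$ into eight stretches of at most $\lceil k/4\rceil$ entries. Each stretch is connected, and together they cover $C$.

In the state-scored version, take the stretch with the most distinct states. In the arc-scored version, some ordered pair of stretches contains the tails and heads, respectively, of at least $e(C)/64$ edges. The union of this pair is connected and has at most $2\lceil k/4\rceil\le3k/4$ states. □

**Lemma 7.** *Suppose that $L\le k/4$ and $D=\lfloor T/(5n)\rfloor\ge k^3$, and put $M=m(U)D$. Then a decoder for $G$ and $T$ yields a program for Problem 2, on the inputs of Section 4.1, with the same memory, no more probes, and no smaller success probability.*

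*Proof.* We describe a fixed schedule of tokens moving on $C$, and then choose costs that force optimal paths to follow the tokens.

**Token steps.** A state holds at most one token. Between two columns, either nothing happens or one of the following happens along a single non-loop edge $(x,y)$:

- *move:* the token at $x$ goes to the empty state $y$;
- *split:* the token at $x$ stays, and a copy goes to the empty state $y$;
- *merge:* the token at $x$ joins the token at $y$.

A token can also be moved backwards, from $y$ to an empty $x$. Take a simple directed cycle through $(x,y)$, of length $\ell\le k$. Advance every other token on the cycle by one position, beginning with the one closest to reaching $x$. Then advance all tokens on the cycle by one position, $\ell-1$ times. Each such round can be done one token at a time, because the cycle has an empty state. The chosen token ends at $x$, and all others return to their places. This takes at most $k^2-k$ steps.

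A backward split is a backward move followed by a split. A backward merge is a merge followed by a backward move. So all three operations are available across any edge of $C$, in either direction, in at most $k^2$ steps.

**The schedule.** Order $C$ as $g_1,\dots,g_k$ so that every prefix is connected and $U=\{g_1,\dots,g_r\}$. Note that $r+L\le k$. The schedule of a block of height $h\le L$ begins and ends with one token at $g_1$ and no other token on $g_1,\dots,g_{r+h}$.

- For a *leaf*, split the token until $U$ is full, wait for $D$ steps, and merge everything back to $g_1$ in reverse order.
- For a block of *height $h\in\{1,\dots,L\}$*, take an undirected simple path from $g_1$ to $g_{r+h}$ within that prefix. Split off a copy, move it along this path, and *park* it at $g_{r+h}$. Run the schedules of the children in order. Then bring the copy back and merge it.
- For the *root*, start with a single token at $g_1$ and run the schedules of the children.

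There are fewer than $2n$ blocks, each with at most $2k$ operations of its own. So the schedule has fewer than $4k^3n+Dn\le T$ steps. Pad it with idle steps to exactly $T$ columns.

**Forcing paths to follow tokens.** Let $\Lambda=17T^3$. Give loops transition cost $0$ and all other edges cost $2\Lambda$. Give each node emission cost $0$ if it holds a token and $\Lambda$ otherwise.

If the step from column $t$ to column $t+1$ uses the edge $(x,y)$, define $f(x)=\Lambda$, $f(y)=-\Lambda$, and $f=0$ elsewhere. Subtract $f$ from $c_t$ and add $f$ to $c_{t+1}$. In this step, an edge $(x',y')$ now effectively costs
$$a(x',y')+f(y')-f(x').$$
This is $0$ for loops and for $(x,y)$, and at least $\Lambda$ for every other edge. In the arc-scored version, we also set $a_t=0$ on all edges inside $U$ during the waiting steps of leaves.

Call a path *legal* if its cost so far is $0$. Every other path costs at least $\Lambda$. A legal path follows a token and chooses one copy at each split. In the arc-scored version it may also move inside $U$ while a leaf waits.

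**Inserting the instance.** Identify the $M$ cells of a leaf with the scores inside $U$ during its $D$ waiting steps. These are node scores or arc scores, according to the version. Identify $\theta_u$ with the node that holds the parked token of $u$ when the schedule of its first child begins. Subtract twice the content of each cell from the corresponding cost.

These changes are integers of total absolute value at most $8n^3<\Lambda/2$. So every optimal path is legal, and all costs have $O(\log T)$ bits.

A legal path that enters leaf $i$ at $g_1$ can gain $2z_i$ there, and no more. A legal path that enters a higher block $u$ at $g_1$ has two options. It can follow the parked token and gain $2\theta_u$. Or it can pass through the children, where by induction its best gain is $2\sigma_u$. Since $\eta_u\ne0$, an optimal path takes the first option exactly when $u$ is bypassed.

Consequently, while a leaf waits, every optimal path is at $g_{r+h}$ if the label of the leaf is $h\ge1$, and in $U$ if the label is $0$. Each label is thus determined by one printed pair. Each input cost is a constant or a fixed function of one cell of Problem 2. Relabelling the decoder's probes and outputs gives the required program. □

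These inputs come from a genuine HMM. Dividing all costs by $2\Lambda$ gives transition weights $1$ on loops and $1/2$ on other edges, independently of $T$. The factor that normalizes each row can be absorbed into the emission scores of its state.

### 4.5 Proof of Theorem 1

We first prove the term $m(V)T$. Set all input costs to $0$, except for one uniformly random node score, or arc score in the arc-scored version, which is set to $-1$. Since $G$ is looped, every optimal path uses this cell.

Unless a deterministic program probes the cell, it prints the path that it prints on the all-zero input. That path covers a fraction $1/m(V)\le1/2$ of the candidate cells. To succeed with probability $2/3$, the program must probe at least a sixth of them. By averaging over the coins, randomized decoders need $\Omega(m(V)T)$ probes too.

Now fix a component $C$ of size $k$, and put
$$L=\Big\lfloor\min\Big\{\frac k4,\ \frac{\log T}{14\log s}\Big\}\Big\rfloor,\qquad B=352\,Ls.$$
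If $k<8$ or $L=0$, the term for $C$ is $O(m(V)T)$, and we are done. Otherwise $s\ge k\ge8$, so $B\le88s^2\le s^5$ and
$$5k^3n\le s^{5L+9}\le s^{14L}\le T.$$
Hence Lemma 7 applies. Moreover,
$$\log(Mn^5)\le\log(K^2T^6)\le8s\qquad\text{and}\qquad13\le2s,$$
so (1) holds.

Fix the decoder's coins so that it succeeds with probability at least $2/3$ on the distribution of Section 4.1. Since $D\ge T/(10n)$, Theorem 3 and Lemma 6 show that its worst-case number of probes is at least
$$\frac{MnL}{96}\ \ge\ \frac{m(C)\,T\,L}{64\cdot960}\ =\ \Omega\Big(m(C)\,T\min\Big\{k,\frac{\log T}{\log s}\Big\}\Big).\qquad\square$$

## 5 CONCLUSIONS

We proved an unconditional time–space lower bound for exact Viterbi decoding on every HMM graph with self-loops. For bounded in-degree, or with scores on arcs, it gives the exact order of the cost of decoding long sequences in $O(K)$ words. On graphs of bounded in-degree, components of up to $O(\sqrt K)$ states are harmless, which agrees with the observation in [5] that local cycles in forced alignment do not hurt. A component of $\Omega(K)$ states costs a factor of $\Theta(K)$.

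The results have the following limits.

- They concern worst-case score tables and write-only output. They do not cover small fixed vocabularies, approximate paths, or outputs that can be revised.
- The forced overhead is unbounded only when $T$ is superpolynomial in the memory.
- Our bounds do not match for dense state-scored models, where a Viterbi step costs much more than reading its scores.
- Below $(K+\log T)^{1+\varepsilon}$ words, we match the lower bound only for sufficiently long sequences.
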